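\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{PooledCUR: Rank-independent CUR approximation from exactly $r$ pairs of columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PooledCUR}
\institute{}
\maketitle

\begin{abstract}
CUR decompositions build a low-rank approximation from a few columns and rows of a matrix. At the smallest possible budget, $r$ of the $n$ columns for rank $r$, the classical guarantee loses a factor of about $\sqrt{r(n-r)}$ in the spectral norm. Goreinov, Tyrtyshnikov and Zamarashkin conjectured in 1997 that $\sqrt n$ suffices. This is open for real matrices and false for complex ones. This paper keeps the budget at exactly $r$ samples, but lets each sample be a linear combination of at most $q$ columns. We give a deterministic polynomial-time algorithm that loses a factor $O(\sqrt{n/q})$ for every real or complex matrix, every rank, and every $q\ge2$. The conjectured rate therefore holds as soon as a sample may combine two columns. In the squared Frobenius norm, where single columns can lose a factor $r+1$, combinations of average size $3\le q\le r$ lose only $O(\sqrt{r/q})$. Lower bounds match both factors to within $O(\sqrt{\log n})$.
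\end{abstract}

\section{Introduction}

Reconstruction from a few columns, rows or entries is a basic step in CUR approximation, rank-revealing factorization and regression-based matrix completion. In each case one knows an $r$-dimensional subspace of $\R^n$ and must recover vectors near it from a few coordinates. Without noise, $r$ coordinates are enough. With noise, a system of only $r$ equations can be badly conditioned.

The usual remedy is to oversample. For example, the noisyCUR algorithm of Hu, Gittens and Magdon-Ismail~\cite{HGM} is motivated by recovery from $r$ expensive observations per column, but its guarantee requires $\Omega(r\log r)$ of them. When observations are costly, one wants to know how much stability is possible with no oversampling at all.

Choosing $r$ coordinates of maximal volume amplifies errors by at most $\sqrt{r(n-r)+1}$~\cite{GTZ,GE}. Goreinov, Tyrtyshnikov and Zamarashkin (GTZ) conjectured that some choice achieves $\sqrt n$, whatever the rank~\cite{GTZ}. No general bound improves on maximal volume by a power of $r$, and over the complex numbers the conjecture fails even up to a constant factor (see~\cite{Pivot}).

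This paper shows that the dependence on the rank disappears once an observation may \emph{pool} two coordinates. Every $n\times r$ matrix with orthonormal columns has $r$ rows with the following property. After a multiple of a single row of the matrix is added to each, and each combination is normalized, they form a square matrix whose inverse has norm at most $26\sqrt n$. Pools of size $q$ give $O(\sqrt{n/q})$, which is the best possible bound that does not depend on the rank. Earlier methods need pools of about $\sqrt r$ coordinates to reach the GTZ rate. The same construction breaks the factor $r+1$ for column selection in the squared Frobenius norm. We do not settle the original real conjecture, which is the case $q=1$.

Section~\ref{sec:problem} describes the model and earlier work. Section~\ref{sec:algorithm} presents the pooledCUR algorithm and derives its guarantees from two structural lemmas, which are proved in the supplement. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

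\section{Problem Statement}
\label{sec:problem}

\subsection{Notation}

The field $\F$ is $\R$ or $\mathbb C$, and $A^*$ is the conjugate transpose. Singular values are listed in decreasing order, $A_r$ is a rank-$r$ truncated SVD of $A$, and $P_A$ is the orthogonal projector onto the column span of $A$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. For a square matrix $L$, the principal submatrix on the index set $\cI$ is $L_{\cI\cI}$, and $\diag(L)$ is $L$ with its off-diagonal entries set to zero. The covariance of a random vector $x$ is $\Ex(x-\Ex x)(x-\Ex x)^*$. Positive absolute constants are written $c,c_1,C_1,\dots$

\subsection{Problem formulation}

Call a sketching matrix $S\in\F^{n\times r}$ \emph{$q$-pooled} if each of its columns has at most $q$ nonzero entries. The budget allows exactly $r$ observations, and there are two tasks.
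\begin{itemize}
\item \emph{Recovery.} Given $U\in\F^{n\times r}$ with orthonormal columns, we observe a noisy copy $y$ of $S^*a$ and estimate $a$ by $U(S^*U)^{-1}y$. The part of $a$ outside the span of $U$ is amplified by $\|(S^*U)^{-1}S^*\|_2$. When $S$ has unit columns, the observation noise is amplified by $\|(S^*U)^{-1}\|_2$. We want both to be small.
\item \emph{Approximation.} Given $A\in\F^{m\times n}$, we form $C=AS$ and compare $A-P_CA$ with $A-A_r$.
\end{itemize}
For $q=1$, both amplification factors equal the norm of the inverse of an $r\times r$ submatrix of $U$, and the second task is column subset selection.

\subsection{Related Work}

For $q=1$, the real GTZ conjecture has been proved for $r=2$~\cite{SP,Sun}, for $r=3$ with $n\le7$~\cite{Local}, and for subspaces that come from series-parallel graphs~\cite{Nes}. Recent bounds for general $r$, and the failure of every bound $O(\sqrt n)$ over $\mathbb C$, are discussed in~\cite{Pivot}. In the squared Frobenius norm the factor $r+1$ is attained by volume sampling and cannot be improved~\cite{DRVW}.

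Selecting more than $r$ columns gives better factors~\cite{BDM,AB}, largely through the barrier method of Batson, Spielman and Srivastava~\cite{BSS}. The work closest to ours is that of Magdon-Ismail and Boutsidis~\cite{MB}, who call a pooled sketch a \emph{sparse linear encoder}. They obtain Frobenius error $1+\varepsilon$ with $q=O(r/\varepsilon)$ by selecting $q$ columns and mixing them densely. Our interest is in pools much smaller than the rank.

Several of our tools are borrowed. The exchange step is the local volume maximization of~\cite{GE}, with a ridge term. Sparse unbiased estimates come from length-squared sampling~\cite{FKV}. The rounding combines a moving barrier, as in~\cite{BSS}, with the comparison of expected determinants used to derandomize volume sampling~\cite{DR}. What is new, to our knowledge, is the use of a dense correction to a square sketch, and a way to round that correction while preserving the least singular value up to a constant.

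\section{The pooledCUR algorithm}
\label{sec:algorithm}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require $U\in\F^{n\times r}$ with orthonormal columns; a pool size $2\le q\le n$
\Ensure a $q$-pooled sketch $S\in\F^{n\times r}$ with unit columns
\State $P\gets UU^*$, \ $t\gets (q-1)/(40n)$, \ $\cI\gets$ any set of $r$ indices
\State While exchanging one index of $\cI$ more than doubles $\det(P_{\cI\cI}+tI)$, make that exchange
\State $(b_i)_{i\in\cI}\gets$ the dense corrections of Lemma~\ref{lem:correction}
\State Let $x_i$ be the random vector in~\eqref{eq:x}, with $k_i=q-1$
\State $S\gets$ the outcomes of the $x_i$ chosen by the procedure of Lemma~\ref{lem:rounding}, with $\Theta=I$
\State \Return $S$ with its columns scaled to unit length
\end{algorithmic}
\caption{The pooledCUR sketch}
\label{alg:pooled}
\end{algorithm}

Algorithm~\ref{alg:pooled} starts from $r$ rows of $U$ that nearly maximize a regularized volume. They may have many tiny singular values. A small dense correction to the sketch lifts all of these to at least $\sqrt t$, and the exchange condition ensures that no single sample carries much of the correction. Each sample can therefore trade its share for $q-1$ well-chosen entries.

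\begin{theorem}
\label{thm:main}
Let $U\in\F^{n\times r}$ have orthonormal columns, and let $2\le q\le n$. Algorithm~\ref{alg:pooled} returns a $q$-pooled $S\in\F^{n\times r}$ with unit columns such that $X=(S^*U)^{-1}$ exists and
\[
\max\{\|X\|_2,\|XS^*\|_2\}\le 26\sqrt{\frac{n}{q-1}},
\qquad
\|X\|_F^2+\|XS^*\|_F^2\le 111\,n\sqrt{\frac{r}{q-1}} .
\]
The algorithm is deterministic. It uses one $r\times r$ SVD and a number of arithmetic operations and square roots polynomial in $n$.
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Applying the algorithm to the singular vectors of a matrix gives a CUR decomposition whose inner dimension is exactly $r$.

\begin{corollary}
\label{cor:cur}
Let $A\in\F^{m\times n}$, $1\le r<\min\{m,n\}$ and $2\le q\le\min\{m,n\}$. Let $S$ and $T$ be the sketches computed from the top $r$ right and left singular vectors of $A$. Then $C=AS$ and $R=T^*A$ satisfy
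\begin{align*}
\|A-P_CA\|_2&\le 26\sqrt{\tfrac{n}{q-1}}\;\sigma_{r+1}(A),\\
\|A-C(C^\dagger AR^\dagger)R\|_2&\le 26\sqrt{\tfrac{m+n}{q-1}}\;\sigma_{r+1}(A).
\end{align*}
\end{corollary}

\begin{proof}
Let $V$ hold the right singular vectors and put $\Pi=S(V^*S)^{-1}V^*$. The columns of $A\Pi$ lie in the span of $C$. Since $V^*(I-\Pi)=0$, we have $A-A\Pi=(A-A_r)(I-\Pi)$. An idempotent matrix other than $0$ and $I$ satisfies $\|I-\Pi\|_2=\|\Pi\|_2$, so Theorem~\ref{thm:main} gives the first bound. For the second, write the error as $(I-P_C)A+P_CA(I-R^\dagger R)$. The two terms have orthogonal ranges, and the first bound applies to both $A$ and $A^*$. \qed
\end{proof}

The theorem also handles the regression step of budgeted matrix completion. Here $U$ may be any estimate of the column space, such as one computed from cheap noisy columns as in~\cite{HGM}.

\begin{corollary}
\label{cor:noise}
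Let $A\in\F^{m\times n}$, let $U\in\F^{m\times r}$ have orthonormal columns with $r<m$, and let $S$ be its sketch for some $2\le q\le m$. Suppose that we observe $Y=S^*A+Z$, where the entries of $Z$ are independent with mean zero and variance $\sigma_e^2$. Then $\overline A=U(S^*U)^{-1}Y$ satisfies
\[
\Ex\|A-\overline A\|_F^2\le\frac{676\,m}{q-1}\,\|A-P_UA\|_F^2+111\,\sigma_e^2\,mn\sqrt{\frac r{q-1}} .
\]
\end{corollary}

\begin{proof}
With $\Pi=UXS^*$ we have $A-\overline A=(I-\Pi)(I-P_U)A-UXZ$. The cross term has mean zero, and $\Ex\|XZ\|_F^2=n\sigma_e^2\|X\|_F^2$. \qed
\end{proof}

For relative error in the Frobenius norm, we adapt the sketch to the tail of $A$ and constrain only the average pool size.

\begin{theorem}
\label{thm:frob}
Let $A\in\F^{m\times n}$ and $3\le q\le r\le\min\{m,n\}$. There is an $S\in\F^{n\times r}$ with at most $qr$ nonzero entries such that $C=AS$ satisfies
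\[
\|A-P_CA\|_F^2\le\Bigl(1+353\sqrt{\tfrac{r}{q-2}}\,\Bigr)\|A-A_r\|_F^2 .
\]
\end{theorem}

\paragraph{\bfseries Comparison with earlier guarantees.}
Oversampling can be converted into pooling. Select $r+q-1$ columns and mix them into $r$. The coefficient subspace then has an echelon basis with at most $q$ nonzeros per vector. With the selection of~\cite{BDM}, this gives the spectral factor $O(\sqrt{n(r+q)}/q)$. For $q\le r$, Corollary~\ref{cor:cur} is smaller by a factor of order $\sqrt{r/q}$. In particular, for pools of bounded size the spectral factor falls from $O(\sqrt{nr})$ to $O(\sqrt n)$. For pools of bounded average size the squared Frobenius factor falls from $O(r)$ to $O(\sqrt r)$. The constants are not optimized, so these gains are asymptotic in $r$.

\paragraph{\bfseries Comparison of budgets.}
A pooled sketch makes $r$ observations but may touch up to $qr$ coordinates. It is the appropriate tool when one pays per observation made or per feature stored. If one pays per coordinate touched, the oversampling methods of~\cite{BDM,AB} remain preferable.

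\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:frob}}
\label{sec:proofs}

Both theorems rest on two lemmas. The first builds the dense correction and bounds each of its columns by the effect of exchanges.

\begin{lemma}
\label{lem:correction}
Let $P$ be an orthogonal projector of rank $r$ on $\F^n$, let $\cI$ be a set of $r$ indices, and let $t>0$. Put $M=(P_{\cI\cI}+tI)^{-1}$. For $i\in\cI$ and $j\notin\cI$, let $\rho_{ij}$ be the factor by which $\det(P_{\cI\cI}+tI)$ changes when $j$ replaces $i$.
\begin{enumerate}
\item[(a)] There are nonzero vectors $b_i$, $i\in\cI$, in the range of $P$ with $\|b_i\|_2^2\le t^2M_{ii}$, such that the matrix $\bar S$ with columns $(e_i+b_i)/\sqrt{1+t}$ satisfies
\[
\bar S^*\bar S=I,\qquad(\bar S^*P\bar S)^{-1}=(1+t)M .
\]
\item[(b)] Every $i\in\cI$ satisfies $\;tM_{ii}\,(n+\tr M)\le 2r+\sum_{j\notin\cI}\rho_{ij}$.
\end{enumerate}
\end{lemma}

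The second says that the columns of a square sketch can be replaced by outcomes of unbiased estimates at the price of a constant factor, if the variances are small enough.

\begin{lemma}
\label{lem:rounding}
Let $P$ be an orthogonal projector of rank $r$ on $\F^n$. Let $\Theta\succeq0$ commute with $P$ and satisfy $\tr\Theta\le n$. Let $x_1,\dots,x_r$ be finitely supported random vectors, each with covariance $\preceq\eta I$, whose means are the orthonormal columns of $\bar S$. Assume $G_0=\bar S^*P\bar S\succ0$, and put
\[
N_0=\bar S^*\Theta\bar S+3I,\quad
\Phi=\tr(G_0^{-1}N_0),\quad
\mu=\max\bigl\{\|\Theta\|_2,\,2\|G_0^{-1/2}N_0G_0^{-1/2}\|_2\bigr\}.
\]
If $\eta\,(5\Phi+2n)<1$, then one can choose an outcome of each $x_i$ so that the matrix $S$ with these columns has the following properties. The matrix $G=S^*PS$ is positive definite, and $N=S^*\Theta S+\diag(S^*S)$ satisfies
\[
N\preceq2\mu\,G,\qquad\tr(G^{-1}N)\le3\Phi .
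\]
Given $\mu$, the choice takes polynomially many arithmetic operations, together with $r$ requests for an outcome of $x_i$ at which a given Hermitian form is at least its expectation.
\end{lemma}

We apply Lemma~\ref{lem:rounding} to the following estimates. For $b\ne0$, let $y$ equal $(\|b\|_2^2/\overline{b(j)})\,e_j$ with probability $|b(j)|^2/\|b\|_2^2$. Then $\Ex y=b$ and $\Ex yy^*\preceq\|b\|_2^2I$. Take $k_i$ independent copies $y_{i1},\dots,y_{ik_i}$ of this vector for $b=b_i$, and set
\begin{equation}
\label{eq:x}
x_i=\frac1{\sqrt{1+t}}\Bigl(e_i+\frac1{k_i}\sum_{l=1}^{k_i}y_{il}\Bigr),
\qquad\text{so that}\qquad
\operatorname{Cov}(x_i)\preceq\frac{\|b_i\|_2^2}{k_i(1+t)}\,I .
\end{equation}
The vector $x_i$ has at most $k_i+1$ nonzeros, and its mean is the corresponding column of $\bar S$. A request in Lemma~\ref{lem:rounding} is answered by fixing the $y_{il}$ one at a time. Each has at most $n$ values, and we take one that maximizes the conditional expectation of the form.

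\begin{proof}[of Theorem~\ref{thm:main}]
The determinant in step 2 lies between $t^r$ and $(1+t)^r$, so there are at most $r\log_2(41n)$ exchanges. Afterwards every $\rho_{ij}$ is at most $2$, and Lemma~\ref{lem:correction}(b) gives
\begin{equation}
\label{eq:flat}
tM_{ii}\,(n+\tr M)\le2n\qquad(i\in\cI).
\end{equation}
Recall that $k_i=q-1=40nt$. By~\eqref{eq:x}, \eqref{eq:flat} and Lemma~\ref{lem:correction}(a), we may take
\[
\eta=\frac{2nt}{(q-1)(1+t)(n+\tr M)}=\frac1{20(1+t)(n+\tr M)} .
\]
With $\Theta=I$ we have $N_0=4I$ and $\Phi=4(1+t)\tr M$. Hence $\eta(5\Phi+2n)<1$, and Lemma~\ref{lem:rounding} applies.

Its conclusions are unaffected by rescaling the columns of $S$. After step 6 we have $N=S^*S+I$. Also $X^*X=G^{-1}$, so the matrix
\[
XNX^*=(XS^*)(XS^*)^*+XX^*
\]
has norm at most $2\mu$ and trace at most $3\Phi$.

Since $\|M\|_2\le1/t$, we have $2\mu\le16(1+1/t)\le656\,n/(q-1)$. This proves the spectral bound. Summing~\eqref{eq:flat} over $i$ gives $t(\tr M)^2\le2nr$. As $t\le1/40$,
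\[
3\Phi\le12(1+t)\sqrt{2nr/t}\le12.3\,n\sqrt{80r/(q-1)}\le111\,n\sqrt{r/(q-1)} .
\]
One SVD yields both the vectors $b_i$ (see the supplement) and the value of $\mu$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:frob}]
If $A=A_r$, then $r$ ordinary columns suffice. Otherwise, append zero columns to $A$ so that $n\ge2r$; the corresponding rows of $S$ are discarded at the end. Let $V$ hold the top $r$ right singular vectors, and put
\[
P=VV^*,\qquad\Theta=\frac{n\,(A-A_r)^*(A-A_r)}{\|A-A_r\|_F^2},\qquad t=\frac{q-2}{192\,n}\le\frac13 .
\]
Then $\Theta P=0$ and $\tr\Theta=n$. Whenever $V^*S$ is invertible,
\[
A-AS(V^*S)^{-1}V^*=(A-A_r)-(A-A_r)S(V^*S)^{-1}V^*,
\]
and the two terms on the right have orthogonal row spaces. Therefore
\begin{equation}
\label{eq:excess}
\|A-P_{AS}A\|_F^2\le\Bigl(1+\tfrac1n\tr\bigl[(S^*PS)^{-1}S^*\Theta S\bigr]\Bigr)\|A-A_r\|_F^2 .
\end{equation}

We first choose $\cI$. Put $L=P+tI$, and draw an $r$-set $\cI$ with probability proportional to $\det L_{\cI\cI}$. Each $r$-set can be reached by exactly $r(n-r)$ exchanges, so $\Ex\sum_{i,j}\rho_{ij}=r(n-r)$. Summing Lemma~\ref{lem:correction}(b) over $i$ gives
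\[
t\,\Ex[(\tr M)^2]\le2r^2+r(n-r)\le2rn,
\qquad\text{hence}\qquad
\Ex\tr M\le\sqrt{2rn/t}.
\]

Let $s_k(L)$ be the $k$th elementary symmetric function of the eigenvalues of $L$. Differentiate the identity $\sum_{\cI}\det(L+\epsilon\Theta)_{\cI\cI}=s_r(L+\epsilon\Theta)$ at $\epsilon=0$, evaluating the right side in a common eigenbasis of $L$ and $\Theta$. Then do the same with $I$ in place of $\Theta$. The results are
\[
\Ex\tr(M\Theta_{\cI\cI})\le n\,\frac{s_{r-1}(L)}{s_r(L)},
\qquad
\Ex\tr M=(n-r+1)\,\frac{s_{r-1}(L)}{s_r(L)} .
\]
Thus $\Ex\tr(M\Theta_{\cI\cI})\le2\,\Ex\tr M$.

Take $\bar S$ from Lemma~\ref{lem:correction}(a). Since $\Theta b_i=0$, the quantity $\Phi$ of Lemma~\ref{lem:rounding} equals $\tr(M\Theta_{\cI\cI})+3(1+t)\tr M$. Its expectation is at most $\Phi_1=6\sqrt{2rn/t}$. Fix a set $\cI$ with $\Phi\le\Phi_1$, and note that $\tr M\le\Phi_1/3$ and $n\le\Phi_1$.

Now use~\eqref{eq:x} with $k_i=\lceil8\Phi_1\|b_i\|_2^2\rceil$. We may take $\eta=1/(8\Phi_1)$, so $\eta(5\Phi+2n)\le7/8$. The matrix $S$ supplied by Lemma~\ref{lem:rounding} has at most
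\[
2r+8\Phi_1t^2\tr M\le2r+\tfrac83t^2\Phi_1^2=2r+192\,rnt=qr
\]
nonzeros. The trace in~\eqref{eq:excess} is at most $3\Phi_1=18n\sqrt{384r/(q-2)}$, and $18\sqrt{384}<353$. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

If $r=1$ and all entries of $U$ equal $n^{-1/2}$, every $q$-pooled unit vector $S$ has $|S^*U|\le\sqrt{q/n}$. So among bounds that do not depend on the rank, the spectral bound of Theorem~\ref{thm:main} is optimal up to a constant. The next result shows that large ranks are essentially no easier, and that the square root in Theorem~\ref{thm:frob} is the right exponent.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $n\ge2r$ and $1\le q\le cr/\log n$, then there is an $A\in\R^{n\times n}$ such that every $S\in\R^{n\times r}$ with at most $qr$ nonzeros satisfies
\begin{align*}
\|A-P_{AS}A\|_2^2&\ge\frac{c\,n}{q\log n}\,\sigma_{r+1}^2(A),\\
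\|A-P_{AS}A\|_F^2&\ge c\sqrt{\frac{r}{q\log n}}\;\|A-A_r\|_F^2>0 .
\end{align*}
\end{theorem}

We use three known facts.
\begin{enumerate}
\item[(i)] If $\ell\ge D\ge2$, then $\ell$ real polynomials of degree at most $d$ in $D$ variables realize at most $(50d\ell/D)^D$ patterns of signs in $\{-,0,+\}$~\cite[Theorem~6.2.1]{Mat}.
\item[(ii)] For $1\le k\le r/2$, an $r\times r$ standard Gaussian matrix has $\sigma_{r-k}\le C_1k/\sqrt r$ with probability at least $1-C_1e^{-c_1k^2}$~\cite[Theorem~1.2]{Sz}.
\item[(iii)] An $n\times r$ standard Gaussian matrix has $\sigma_r\ge\sqrt n-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$~\cite[Theorem~II.13]{DS}.
\end{enumerate}

\begin{proof}
Replacing dependent columns of $S$ by coordinate vectors only enlarges its span. We may therefore assume that $S$ has rank $r$ and at most $D=(q+1)r$ nonzeros.

First we cover the projectors $P_S$ by a small net. Fix one of the at most $(nr)^D$ supports of size $D$. Each entry of $P_S$ has the form $p_{ab}/p$, where $p=\det(S^*S)>0$ and both polynomials have degree at most $2r$ in the $D$ free entries. Consider the polynomials $p_{ab}-hn^{-3}p$ for all $a,b$ and all integers $|h|\le n^3$. If two matrices give these polynomials the same signs, their projectors differ by at most $n^{-3}$ entrywise, and hence by at most $n^{-2}$ in norm. By (i), there is a set of at most $n^{C_2qr}$ rank-$r$ projectors that comes within $n^{-2}$ of every $P_S$.

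Next let $\Gamma\in\R^{n\times r}$ be standard Gaussian, and put $k=\lceil C_3\sqrt{qr\log n}\,\rceil$. We choose $C_3$ large and then $c$ small, so that $k\le r/2$ and $n$ is large. If $Y$ is an orthonormal basis for the range of a member of the net, then $Y^*\Gamma$ is standard Gaussian. By (ii), (iii) and a union bound, some $\Gamma$ has $\sigma_r(\Gamma)\ge\sqrt n/4$ and $\sigma_{r-k}(Y^*\Gamma)\le C_1k/\sqrt r$ for every member. Let $P=P_\Gamma$. For every $S$, at least $k$ principal angles between the ranges of $S$ and $P$ then have cosine at most
\[
4C_1k/\sqrt{rn}+n^{-2}\le C_4k/\sqrt{rn}.
\]

Finally take $A=nP+(I-P)$, so that $\sigma_{r+1}(A)=1$ and $\|A-A_r\|_F^2=n-r$. Let $Z$ be an orthonormal basis for the orthogonal complement of the range of $S$. The complement of the range of $AS$ is the range of $A^{-1}Z$, so
\[
A(I-P_{AS})A=Z\,(Z^*A^{-2}Z)^{-1}Z^*,\qquad Z^*A^{-2}Z\preceq Z^*(I-P)Z+n^{-2}I .
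\]
The principal angles between the complements of two $r$-dimensional subspaces are those between the subspaces, together with $n-2r$ zeros. Hence $Z^*A^{-2}Z$ has $k$ eigenvalues that are at most $C_5k^2/(rn)$. So $A-P_{AS}A$ has $k$ squared singular values that are at least $rn/(C_5k^2)$. Both bounds follow from the value of $k$. \qed
\end{proof}

Let $U$ be an orthonormal basis for the range of this $P$. The nonzero singular values of $(S^*U)^{-1}S^*$ are the reciprocals of the cosines above. In the range of Theorem~\ref{thm:lower}, both bounds of Theorem~\ref{thm:main} are therefore also tight to within $O(\sqrt{\log n})$.

\section{Conclusion}
\label{sec:conclusion}

Exactly $r$ observations recover an $r$-dimensional subspace at the rate conjectured by Goreinov, Tyrtyshnikov and Zamarashkin, provided that each observation may pool two coordinates. The pooledCUR algorithm finds such observations in polynomial time. Its trade-off between pool size and error is optimal up to $O(\sqrt{\log n})$, and over the complex numbers two is the least pool size that permits a bound of order $\sqrt n$.

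The real conjecture for $q=1$ remains open. Our argument treats the two fields alike, so it cannot decide that case. It is also open whether Theorem~\ref{thm:frob} holds with at most $q$ nonzeros in every column, and whether the logarithm in Theorem~\ref{thm:lower} can be removed.

\section*{Supplementary Material}

\begin{proof}[of Lemma~\ref{lem:correction}]
Write $P=UU^*$ with $U^*U=I$, and put $v_j=U^*e_j$. Let $E$ be the matrix with columns $e_i$, $i\in\cI$, and let $F=U^*E$. Then $F$ is square and $F^*F=P_{\cI\cI}$.

(a) Take a polar decomposition $F=OP_{\cI\cI}^{1/2}$ with $O$ unitary, and let the $b_i$ be the columns of
\[
B=UO\bigl[(P_{\cI\cI}+tI)^{1/2}-P_{\cI\cI}^{1/2}\bigr].
\]
For $\lambda\ge0$ we have $0<\sqrt{\lambda+t}-\sqrt\lambda\le t/\sqrt{\lambda+t}$. Hence $0\prec B^*B\preceq t^2M$. Moreover
\[
P(E+B)=UO(P_{\cI\cI}+tI)^{1/2},\qquad(I-P)(E+B)=(I-P)E .
\]
These two matrices have orthogonal ranges, and their Gram matrices are $P_{\cI\cI}+tI$ and $I-P_{\cI\cI}$. Both identities for $\bar S$ follow.

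(b) Put $Q=(FF^*+tI)^{-1}$. Because $F$ is square, $Q$ and $M$ have the same eigenvalues. Also $I-F^*QF=tM$, so $1-v_i^*Qv_i=tM_{ii}\in(0,1]$ for $i\in\cI$. Replacing $i$ by $j\notin\cI$ adds $v_jv_j^*-v_iv_i^*$ to $FF^*$. The determinant formula for a rank-two update gives
\[
\rho_{ij}=(1-v_i^*Qv_i)(1+v_j^*Qv_j)+|v_i^*Qv_j|^2\ge tM_{ii}\,(1+v_j^*Qv_j).
\]
For $j\in\cI$ we have $v_j^*Qv_j\le1$, so $tM_{ii}(1+v_j^*Qv_j)\le2$. Now sum over all $j$. Since $\sum_jv_jv_j^*=I$, we have $\sum_j(1+v_j^*Qv_j)=n+\tr M$, and the claim follows. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rounding}]
We start from $S=\bar S$ and replace the columns by outcomes one at a time. At any stage, let $J$ be the diagonal zero-one matrix that marks the columns not yet replaced. Define
\[
G=S^*PS,\qquad N=S^*\Theta S+\diag(S^*S)+2J,\qquad K=G-\tau N,
\]
where $\tau>0$ is a barrier parameter. Initially $G=G_0$ and $N=N_0$, and at the end $G$ and $N$ are the matrices in the statement. Set
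\[
\Lambda=3\Phi,\qquad\tau_0=\frac1\mu,\qquad\delta=\frac{\tau_0}{30r},\qquad
\psi(\tau)=\log\frac{\det(G-\tau N)}{\det G}+\Lambda\tau .
\]
After $k$ replacements we maintain $0<\tau\le\tau_0$ and
\begin{equation}
\label{eq:inv}
K\succ0,\qquad\tr(K^{-1}N)\le\Lambda,\qquad\psi(\tau)\ge\Lambda\bigl(\tau_0/2+(r-k)\delta\bigr).
\end{equation}
Because $K\preceq G$, we have $\psi(\tau)\le\Lambda\tau$. The last condition therefore forces $\tau\ge1/(2\mu)$. For $k=r$ we obtain $N\preceq2\mu G$ and $\tr(G^{-1}N)\le\tr(K^{-1}N)\le3\Phi$, as required.

\emph{Initialization.} Take $\tau=\tau_0$. The eigenvalues of $\tau_0G_0^{-1}N_0$ lie in $[0,1/2]$. Thus $K\succeq G_0/2$ and $\tr(K^{-1}N_0)\le2\Phi$. On $[0,1/2]$ we have $\log(1-u)\ge-(2\log2)u$, so
\[
\psi(\tau_0)\ge(3-2\log2)\Phi\tau_0\ge1.6\,\Phi\tau_0=\Lambda(\tau_0/2+r\delta).
\]

\emph{A bound on the harmful directions.} Assume~\eqref{eq:inv}, and put
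\[
H=P-\tau\Theta,\qquad W=HSK^{-1}S^*H-H .
\]
We claim that
\begin{equation}
\label{eq:W}
W\succeq0,\qquad\tr W\le\tau(2\Lambda+n).
\end{equation}
We have $S^*HS\succeq K\succ0$, while $H\preceq P$ has at most $r$ positive eigenvalues. Given $x$, put $y=x-S(S^*HS)^{-1}S^*Hx$, so that $S^*Hy=0$. Then $y^*Hy\le0$, since otherwise $H$ would be positive definite on a space of dimension $r+1$. Using $K^{-1}\succeq(S^*HS)^{-1}$ we get $x^*Wx\ge-y^*Hy\ge0$.

For the trace, $P$ and $\Theta$ commute and $\tau\|\Theta\|_2\le1$, so $H^2\preceq P+\tau\Theta$. Hence $S^*H^2S\preceq G+\tau N=K+2\tau N$, and
\[
\tr W=\tr(K^{-1}S^*H^2S)-\tr H\le(r+2\tau\Lambda)-(r-\tau n).
\]
This proves~\eqref{eq:W}.

\emph{Replacing a column.} Keep $\tau$ fixed and let $i=k+1$. Let $S_-$ be $S$ without column $i$, and let $K_-$ and $G_-$ be $K$ and $G$ without row and column $i$. Suppose that we put a vector $x$ in column $i$ and set $J_{ii}=0$. The blocks $K_-$ and $G_-$ do not change, and their Schur complements in the new matrices are
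\begin{align*}
f(x)&=x^*\bigl(H-HS_-K_-^{-1}S_-^*H-\tau I\bigr)x,\\
g(x)&=x^*\bigl(P-PS_-G_-^{-1}S_-^*P\bigr)x .
\end{align*}
Before the replacement, column $i$ is $\bar x=\Ex x_i$, and the Schur complements are $\kappa=f(\bar x)-2\tau$ and $\gamma=g(\bar x)$. From $0\prec K\preceq G$ we get $0<\kappa\le\gamma$.

The matrix of $g$ is an orthogonal projector of rank one, so
\[
\Ex g(x_i)\le\gamma+\eta .
\]
The block inverse formula gives $S_-K_-^{-1}S_-^*\preceq SK^{-1}S^*$, so the matrix of $f$ is at least $-(W+\tau I)$. By~\eqref{eq:W} and the covariance bound,
\[
\Ex f(x_i)\ge f(\bar x)-\eta\tr(W+\tau I)\ge\kappa+2\tau-\eta\tau(2\Lambda+2n).
\]
We also have $1/\tau\le2\mu\le2n+4\Phi$, by bounding each norm in the definition of $\mu$ by a trace. Therefore
\[
\Ex\Bigl[f(x_i)-\frac\kappa\gamma\,g(x_i)\Bigr]
\ge\tau\Bigl(2-\eta\Bigl(2\Lambda+2n+\frac1\tau\Bigr)\Bigr)
\ge2\tau\bigl(1-\eta(5\Phi+2n)\bigr)>0 .
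\]
One request now yields an outcome $x$ with $f(x)>(\kappa/\gamma)g(x)\ge0$. With this column the new $K$ is positive definite, and hence so is the new $G$. The ratio $\det K/\det G$ is multiplied by $\gamma f(x)/(\kappa g(x))>1$, so $\psi(\tau)$ increases.

\emph{Moving the barrier.} While $\tr(K^{-1}N)>\Lambda$, decrease $\tau$ by $\delta$. This keeps $K\succ0$. The function $\psi$ is concave, with derivative
\[
\psi'(\tau)=\Lambda-\tr(K^{-1}N)\le\Lambda .
\]
A decrement that ends at a point where $\psi'<0$ increases $\psi$. A decrement that ends the loop lowers $\psi$ by at most $\Lambda\delta$. Each decrement starts from $\tau\ge\tau_0/2>\delta$, so it ends at a positive value of $\tau$. That value satisfies the last condition of~\eqref{eq:inv} for $k+1$, and so it is again at least $\tau_0/2$. Thus the loop stops, and~\eqref{eq:inv} holds for $k+1$.

Since $\tau$ never increases and stays in $[\tau_0/2,\tau_0]$, there are at most $15r$ decrements in the whole run. Each decrement, and the formation of each pair $f,g$, takes polynomially many arithmetic operations. \qed
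\end{proof}

\end{document}
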